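\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathbf G}
\newcommand{\mt}{\mathcal T}
\newcommand{\mf}{\mathcal F}
\newcommand{\ml}{\mathcal L}
\newcommand{\ME}{\mathbb E}
\newcommand{\MP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\DeclareMathOperator{\con}{co}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Lifting Tensors to Identify the Graph in Overcomplete Discrete Latent Bipartite Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a discrete latent bipartite graphical model can be identified when its latent variables far outnumber its observed variables, with no parametric form for the conditional probability tables. The latent variables may be independent or follow a log-linear model. With $J$ observed and $K$ latent binary variables, existing conditions based on tensor unfolding or Kruskal's theorem require $J\ge 2K$. Our condition on the graph has three features. First, it allows $K$ to be of order $J^2$, which is the largest possible order. Second, for generic parameters it identifies $K$, the graph and all probabilities, against competing models with any number of latent variables and any positive latent distribution. Third, it is sharp for sparse random graphs: for binary variables and edge probability $q$, identifiability holds below $K=J/q$ and fails above it. The proof lifts an equality between two observed tensors to an isomorphism between two much larger tensors, from which the graph can be read.
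\end{abstract}

\section{Introduction}

Discrete latent bipartite graphical models explain $J$ categorical observations by $K$ categorical latent variables. A bipartite graph records which latent variables each observation depends on, such as the diseases that cause a symptom or the skills that a test question requires. The latent variables take their meaning from this graph, so it matters whether the observed distribution determines it.

\citet{gu2025} showed that the ranks of unfoldings of the probability tensor reveal the graph when every latent variable has two pure children, that is, observed variables connected to no other latent variable. That result needs no parametric link, but it forces $J\ge 2K$. We ask how many latent variables can be identified at all in this generality.

Parameter counting seems to leave little room. If all variables are binary, an unrestricted latent distribution has $2^K-1$ parameters and the data supply $2^J-1$ numbers, so $K\le J$ is necessary. However, the directed and undirected models that motivate the subject have structured latent distributions, and this count does not apply to them. They may be \emph{overcomplete}, with $K>J$. The observed distribution is then a mixture with more components than the tensor has entries, so uniqueness theorems for rank decompositions do not apply. We show that such models are nevertheless identifiable. For typical sparse graphs, what must stay below $J$ is the number of parents of a single observed variable.

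\subsection{Literature and Related Work}

Most results for unrestricted conditional probability tables follow \citet{allman2009} in applying the theorem of \citet{kruskal1977}. \citet{guxu2021} require two disjoint $K\times K$ blocks of the graph matrix with unit diagonals, and a further child for each latent variable. \citet{leegu2025} obtain strict identifiability using two triangular blocks. \citet{zhang2026} obtain generic identifiability for mixed response types and polytomous latent variables. These conditions, like that of \citet{gu2025}, imply $J\ge 2K$.

\citet{kivva2021} place no bound on $K$, but they assume an oracle that returns the mixture components of marginal distributions. The marginal distribution of a binary observation does not determine its components. \citet{markham2020} and \citet{kimzhou2026} work with cliques in the graph of pairwise dependences. That graph does not determine the bipartite graph when all pairs of observations share a parent.

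More is known for particular links. \citet{jernite2013} learn certain Noisy-OR networks by quartet tests, and \citet{linxu2026} characterize identifiability in Boolean factor models. \citet{cueto2010} and \citet{montufar2017} determine the dimension of fully connected restricted Boltzmann machines, including overcomplete ones. We know of no earlier theorem that identifies the graph and unrestricted tables of an overcomplete model from binary observations.

Several ideas in our proof have precedents. Disjoint Hamming balls were used to bound dimensions by \citet{catalisano2002} and \citet{cueto2010}, and \citet{montufar2017} compare a model with many latent variables to a small mixture. The passage from local uniqueness after deleting any one variable to global uniqueness parallels a theorem of \citet{tanigawa2015} in rigidity theory, where \citet{gortler2019} also recover an unknown graph from generic measurements. Our final inclusion--exclusion step follows \citet{kivva2021}. Our codes build on \citet{gallager1962} and \citet{sipser1996}.

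\subsection{Our Contributions}

We give a combinatorial condition on the graph that involves only the latent patterns supported on one parent set or one latent interaction set. Theorem~\ref{thm-main} shows that it identifies the whole model for generic parameters. The competing model need not satisfy the condition, and it may have more latent variables, other cardinalities and arbitrary latent dependence. Theorem~\ref{thm-random} shows that the condition attains the exact threshold of identifiability for sparse random graphs. Theorem~\ref{thm-max} shows that the largest identifiable number of latent variables has order $J^2$.

The main new step is to lift the tensor. We perturb the tables of a competing model and show that the true model must follow, one table at a time and linearly. This turns one equality of distributions into a multilinear identity that holds for all functions of the latent parents. The identity then forces the two latent structures to agree.

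Section~\ref{sec-model} gives the model and examples, and Section~\ref{sec-lift} defines the lifted tensor. Section~\ref{sec-id} states the results, and Section~\ref{sec-disc} discusses their limits. The Supplementary Material contains the proofs.

\section{General Model Setup}\label{sec-model}

\subsection{Notations and Background}

Write $[J]=\{1,\dots,J\}$ and let $V,H\ge2$. The observed variables $Y_1,\dots,Y_J$ take values in $\{0,\dots,V-1\}$. The latent vector $A=(A_1,\dots,A_K)$, with $K\ge1$, takes values in $\Omega=\{0,\dots,H-1\}^K$. The graph is a matrix $\G=(g_{j,k})\in\{0,1\}^{J\times K}$, with parent and child sets
\[
\con(j)=\{k:g_{j,k}=1\},\qquad \ch(k)=\{j:g_{j,k}=1\},\qquad \ch(S)=\bigcup_{k\in S}\ch(k).
\]
The support of a pattern $u\in\Omega$ is $\supp(u)=\{k:u_k\ne0\}$. We write $u\preceq a$ if $a$ agrees with $u$ on $\supp(u)$. Throughout, $\kappa=\log V/\log H$.

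The observed variables are conditionally independent given $A$. The conditional probability table (CPT) of $Y_j$ consists of the positive functions $\theta_{j,v}(a)=\MP(Y_j=v\mid A=a)$, which depend only on $a_{\con(j)}$. Let $\theta_j(a)\in\mathbb R^V$ collect them, and let $\nu$ be the distribution of $A$. The population tensor is
\[
\mt=\sum_{a\in\Omega}\nu(a)\,\theta_1(a)\otimes\cdots\otimes\theta_J(a).
\]

\subsection{Model Assumptions}

Let $\Lambda$ be a family of subsets of $[K]$ that contains all singletons and is closed under taking subsets. It lists the sets of latent variables that may interact. Neither $K$, $\G$ nor $\Lambda$ is assumed known.

\begin{assumption}\label{as-latent}
The latent distribution follows the hierarchical log-linear model of $\Lambda$:
\[
\nu(a)\propto w(a):=\prod_{u\ne0:\ \supp(u)\in\Lambda,\ u\preceq a}\lambda_u,\qquad \lambda_u>0 .
\]
\end{assumption}

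Every positive distribution has this form for some $\Lambda$. The parameter of the model $(\G,\Lambda)$ is $x=(\theta,\lambda)$, where $\theta$ lists the free CPT entries $\theta_{j,v}(a_{\con(j)})$ with $v\ge1$. It ranges over an open set $\Theta$. We call $x$ \emph{generic} if its coordinates are algebraically independent over $\QQ$. Lebesgue-almost every parameter is generic.

Call a set of latent variables \emph{local} if it belongs to $\Lambda$ or is contained in some $\con(j)$. Call a pattern local if its support is local.

\begin{assumption}\label{as-code}
There are functions $c_j:\Omega\to\{0,\dots,V-1\}$, with $c_j$ depending only on $a_{\con(j)}$, such that $c(u)=(c_1(u),\dots,c_J(u))$ and $c(u')$ differ in at least four positions whenever $u$ and $u'$ are distinct local patterns.
\end{assumption}

We call $c$ a \emph{code}. It has no relation to the true CPTs, so Assumption~\ref{as-code} is a property of $(\G,\Lambda)$ alone. Only local patterns have to be separated. For independent latent variables there are at most $\sum_jH^{|\con(j)|}$ of them, which can be far fewer than $H^K$.

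\subsection{Model Examples}

\noindent\textbf{Directed models.} If $\Lambda$ has no set with more than one element, the latent variables are independent. This is the two-layer Bayesian network with all-effect CPTs.

\medskip
\noindent\textbf{Undirected models.} Let $\MP(Y=y,A=a)\propto\prod_j\psi_j(y_j,a_{\con(j)})$ with arbitrary positive factors. Summing each factor over $y_j$ shows that this is our model with $\Lambda$ generated by the sets $\con(j)$. Its local sets are those of the directed model, so Assumption~\ref{as-code} is the same for both.

\medskip
The next proposition gives two explicit sufficient conditions.

\begin{proposition}\label{prop-check}
Assumption~\ref{as-code} holds in each of the following cases, where $S$ ranges over the nonempty unions of two local sets.
\begin{itemize}
\item[(a)] $V\ge H$, and for every $S$ at least four observed variables have exactly one parent in $S$.
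\item[(b)] $|\ch(S)|\ge |S|\log_V(KH^2)+3\log_VJ+4$ for every $S$.
\end{itemize}
\end{proposition}

Condition (a) asks for children that are pure relative to $S$, whatever other parents they have. It holds for every $\Lambda$ if each latent variable has four pure children. Condition (b) also allows $V<H$.

For an overcomplete example with $V\ge H$, index the observed variables by the points of $[4]^D$ and the latent variables by the axis-parallel lines. Then $K=(D/4)J$, and there are no pure children if $D\ge2$. Let $S$ be a set of lines, each passing through one of two points $i,j$. A point on two of these lines is $i$, $j$ or, if $i$ and $j$ differ in exactly two coordinates, another corner of their rectangle. Each line contains at most two such points. So at least $2|S|$ points lie on exactly one line of $S$, and four do if $|S|=1$. Thus (a) holds for the directed and undirected models.

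\section{The Lifted Tensor and Technical Preliminaries}\label{sec-lift}

Let $\mf_j$ be the algebra of real functions on $\Omega$ that depend only on $a_{\con(j)}$. The indicators $a\mapsto\mathbf 1\{u\preceq a\}$ with $\supp(u)\subseteq\con(j)$ form a basis of $\mf_j$. The \emph{lifted tensor} is the multilinear form
\[
\ml(f_1,\dots,f_J)=\ME_\nu\big[f_1(A)\cdots f_J(A)\big],\qquad f_j\in\mf_j .
\]
It is the joint probability table of $(A_{\con(1)},\dots,A_{\con(J)})$. Its $j$th mode has dimension $H^{|\con(j)|}$, but the data evaluate that mode at only $V$ functions, since $\mt_y=\ml(\theta_{1,y_1},\dots,\theta_{J,y_J})$.

For $R\subseteq[J]$ and a function $f$ on $\Omega$, define
\[
E_R(f)=\sum_{a\in\Omega}\nu(a)f(a)\bigotimes_{l\notin R}\theta_l(a).
\]
We write $E_j$ and $E_{ij}$ when $R$ has one or two elements. Row $v$ of the unfolding of $\mt$ along mode $j$ is $E_j(\theta_{j,v})$. The marginal tensor that omits $Y_j$ is $\mt_{-j}=E_j(1)$. It depends only on $\lambda$ and the other CPTs $\theta_{-j}$.

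\section{Identifiability of the Bipartite Graph via Tensor Lifting}\label{sec-id}

\subsection{Main Results}

We mark the objects of a second model by primes. A \emph{competitor} is a latent bipartite model for the same observed variables with the following ingredients:
\begin{itemize}
\item any number $K'$ of latent variables, with any finite cardinalities $H'_k\ge2$;
\item any graph $\G'$ in which each latent variable has at least two children;
\item any positive latent distribution $\nu'$;
\item CPTs whose free entries are algebraically independent over the field $\QQ(\nu')$.
\end{itemize}
For each $\nu'$, almost all CPTs qualify. The restrictions on children and CPTs are unavoidable, since one can always add a latent variable with a single child, or an edge that has no effect.

\begin{definition}\label{def-id}
A second model is equivalent to the true model if
\begin{itemize}
\item[(i)] $\prod_{k:\,\ch'(k)=C}H'_k=H^{|\{k:\,\ch(k)=C\}|}$ for every nonempty $C\subseteq[J]$, and
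\item[(ii)] some bijection $\pi:\Omega\to\Omega'$ satisfies $\nu=\nu'\circ\pi$ and $\theta_j=\theta'_j\circ\pi$ for all $j$.
\end{itemize}
The model $(\G,\Lambda)$ is identifiable if, at every generic parameter, every competitor with the same population tensor is equivalent to it.
\end{definition}

Part (i) says that the graphs and cardinalities agree once latent variables with identical children are merged. If all $H'_k=H$, it says that $K'=K$ and $\G'=\G$ up to a column permutation.

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{as-latent} and~\ref{as-code}, the model $(\G,\Lambda)$ is identifiable. This is false if ``four'' is replaced by ``three'' in Assumption~\ref{as-code}.
\end{theorem}

For random graphs, Assumption~\ref{as-code} holds up to the point where identifiability becomes impossible.

\begin{theorem}\label{thm-random}
Let $V$ and $H$ be powers of the same prime, and fix $\varepsilon\in(0,1)$ and an integer $\ell\ge1$. Let $\G$ have independent Bernoulli$(q)$ entries, where $q\to0$ and $qJ/\log J\to\infty$ as $J\to\infty$. The following hold with probability tending to one.
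\begin{itemize}
\item[(a)] If $qK\le(1-\varepsilon)\kappa J$, then $(\G,\Lambda)$ is identifiable for every $\Lambda$ each of whose members lies in some $\con(j)$ or has at most $\ell$ elements.
\item[(b)] If $qK\ge(1+\varepsilon)\kappa J$, then $(\G,\Lambda)$ is identifiable for no $\Lambda$. In fact, for every generic parameter and every $\G'$ obtained by adding edges to $\G$, some generic parameter of $(\G',\Lambda)$ gives the same population tensor.
\end{itemize}
\end{theorem}

Part (a) covers the directed model, the undirected model and latent Ising models on arbitrary graphs. For binary variables the threshold is $K=J/q$, where an observed variable has about $J$ parents. For other $V$ and $H$, part (a) holds with $\kappa$ computed after rounding $V$ down and $H$ up to powers of two, because a code for the rounded values is also a code for the original ones.

\begin{theorem}\label{thm-max}
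Let $V\ge H$. For all large $J$ there is a graph with $K=\lfloor\lfloor J/10\rfloor^2/24\rfloor$ latent variables, each with ten children, whose directed and undirected models are identifiable. Conversely, if every latent variable has a child and $K>\kappa J(J-1)$, then at every parameter a continuum of CPTs gives the same population tensor.
\end{theorem}

We prove Theorem~\ref{thm-main} through three propositions. In each, Assumptions~\ref{as-latent} and~\ref{as-code} hold and the true parameter $x$ is generic.

\begin{proposition}[Marginal Tensors Have Full Rank]\label{prop-rank}
(a) For every $j$, the map $(\theta_{-j},\lambda)\mapsto\mt_{-j}$ has injective differential at $x$. (b) For all $i\ne j$, the map $E_{ij}$ is injective on $\mf_i+\mf_j$.
\end{proposition}

\begin{proposition}[Lift an Equality of Population Tensors]\label{prop-lift}
If a competitor has the same population tensor, there are linear maps $\varphi_j:\mf'_j\to\mf_j$ with $\varphi_j1=1$ and $\varphi_j\theta'_{j,v}=\theta_{j,v}$ such that
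\begin{equation}\label{eq-lift}
\ml(\varphi_1f_1,\dots,\varphi_Jf_J)=\ml'(f_1,\dots,f_J)\qquad\text{for all }f_j\in\mf'_j .
\end{equation}
\end{proposition}

\begin{proposition}[The Lifted Tensor Reveals the Graph]\label{prop-graph}
The maps $\varphi_j$ are isomorphisms of algebras, and the competitor is equivalent to the true model.
\end{proposition}

The full tensor is not needed when the graph is sparse.

\begin{corollary}\label{cor-order}
Let $r=2+\max\{|\ch(S)|:S\text{ local}\}$. Under the assumptions of Theorem~\ref{thm-main}, at a generic parameter, every competitor with the same marginal tensors of order at most $r$ satisfies Definition~\ref{def-id}(i).
\end{corollary}

In a directed or undirected model with at most $d$ parents per observed variable and at most $\Delta$ children per latent variable, $r\le d\Delta+2$, regardless of $J$ and $K$.

\subsection{A Toy Example Illustrating the Proof Idea}

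Let $V=H=2$, $K=1$ and $J=4$, with all four edges present. The code is $c(0)=0000$ and $c(1)=1111$. The model has nine parameters, and its tensors satisfy polynomial equations in the fifteen-dimensional simplex. Each three-way marginal locally determines the seven parameters on which it depends.

Suppose a competitor, perhaps with many latent variables, gives the same tensor. Its CPTs are generic, so it satisfies those equations for all values of its CPTs. If we perturb its first CPT, the new tensor therefore comes from a nearby parameter of the true model. The marginal of $(Y_2,Y_3,Y_4)$ has not changed, so only $\theta_1$ can have moved. Both tensors are linear in their first CPT, so $\theta_1$ moves linearly. This defines $\varphi_1$. Perturbing all four CPTs at once gives \eqref{eq-lift}.

Now let $f$ be a function of a competing latent variable with children $Y_1$ and $Y_2$. A factor $f$ can be moved between the first two arguments of $\ml'$ without changing its value. Through \eqref{eq-lift}, this makes $\varphi_1$ preserve multiplication by $f$. An isomorphism of function algebras is a relabeling of states, which is how the competing latent variables are tied to $A_1$.

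With $J=3$ the code has distance three. The model then has the full dimension seven and satisfies no equations, and a competitor with two latent variables reproduces its tensor.

\subsection{Individual Latent Variables, Model Selection and Parametric Links}

The subset condition of \citet{kivva2021} states that $\ch(k)\not\subseteq\ch(l)$ for all $k\ne l$. It separates the individual latent variables. Also, genericity of the competitor can be replaced by parsimony.

\begin{corollary}\label{cor-other}
Under the assumptions of Theorem~\ref{thm-main}, fix a generic parameter. Let $\mathcal C$ be the class of all models $(\G',\Lambda')$ whose latent variables have $H$ states and at least two children.
\begin{itemize}
\item[(a)] Under the subset condition, a competitor with the same tensor and all $H'_k=H$ differs from the true model only by permuting the latent variables and relabeling the states of each.
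\item[(b)] Every representation of $\mt$ by a model in $\mathcal C$ with at most $\dim\Theta$ parameters, at arbitrary parameter values, is equivalent to the true one.
\item[(c)] Given $N$ independent observations, select a model in $\mathcal C$ with the fewest parameters among those that come within $N^{-1/3}$ of the empirical tensor. Almost surely, its graph equals $\G$ up to a column permutation for all large $N$.
\end{itemize}
\end{corollary}

Parametric CPTs form null sets, so they need a separate statement. For $V=H=2$, put $m_j(a)=\beta_j\prod_{k\in\con(j)}\gamma_{j,k}^{a_k}$. A leaky Noisy-OR CPT has $\theta_{j,0}=m_j$, and a logistic CPT has $\theta_{j,1}/\theta_{j,0}=m_j$.

\begin{proposition}\label{prop-links}
Let $V=H=2$ and let condition (a) of Proposition~\ref{prop-check} hold. Identifiability continues to hold when any CPTs of the true model or the competitor are leaky Noisy-OR or logistic, with genericity referring to their parameters $(\beta,\gamma)$.
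\end{proposition}

\section{Discussion}\label{sec-disc}

Discrete latent bipartite models with unrestricted CPTs can have on the order of $J^2$ identifiable latent variables. For sparse random graphs, identifiability lasts until a single CPT has about as many entries, on a logarithmic scale, as the population tensor.

The results have limits. They hold for generic parameters, and they give neither an efficient algorithm nor a finite-sample rate. They do not contain the theorem of \citet{gu2025}, which is constructive and needs only two pure children because it compares graphs within that class. Assumption~\ref{as-code} is not claimed to be necessary for an individual graph. Restricted Boltzmann machines with pairwise factors tie $\nu$ to the CPTs and are not covered. The main open problem is to compute the lifted tensor efficiently from data.

\clearpage
\section*{Supplementary Material}
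\appendix

Section A proves Propositions~\ref{prop-rank}--\ref{prop-graph} and the three theorems. Section B proves the remaining statements.

\section{Proofs of the Main Results}

Let $e_v$ be the standard basis vectors of $\mathbb R^V$, and let $e_y=\bigotimes_je_{y_j}$ for a cell $y$. We repeatedly use the following fact. If the entries of a matrix are rational functions with rational coefficients, then its rank at a generic point is at least its rank at any other point where it is defined, even a point outside $\Theta$. Indeed, a minor that is not identically zero cannot vanish at a generic point.

We also use the Jacobian criterion: at a generic $x$, the rank of the differential of $\mt$ equals the transcendence degree of $\QQ(\mt(x))$ over $\QQ$. We begin with two lemmas.

\begin{lemma}\label{lem-limit}
For $u\in\Omega$ and $R\subseteq[J]$, define
\[
Z_{u,R}=\sum_{a\succeq u}\frac{w(a)}{w(u)}\bigotimes_{l\notin R}\theta_l(a).
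\]
This is a polynomial in $(\theta,\lambda)$ with integer coefficients. Let $c_l:\Omega\to\{0,\dots,V-1\}$ be any functions of $a_{\con(l)}$. At the point where $\lambda=0$ and $\theta_l(a)=e_{c_l(a)}$ for all $l$, we have $Z_{u,R}=\bigotimes_{l\notin R}e_{c_l(u)}$.
\end{lemma}

\begin{proof}
If $u\preceq a$, every factor of $w(u)$ occurs in $w(a)$, so the ratio is a monomial. If also $a\ne u$, there is some $k\in\supp(a)\setminus\supp(u)$, and the ratio contains the parameter of the pattern with the single nonzero entry $a_k$. Hence only the term $a=u$ survives at $\lambda=0$.
\end{proof}

We call the point in Lemma~\ref{lem-limit} the \emph{degenerate point} of $c$.

\begin{lemma}\label{lem-full}
Suppose the differential of $\mt$ has rank $V^J-1$ at a generic parameter $x$. Enlarge the model by adding edges or independent latent variables. Then a generic parameter of the larger model gives the tensor $\mt(x)$.
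\end{lemma}

\begin{proof}
Extend $x$ to a parameter $x_0$ of the larger model by letting the CPTs ignore the new edges. The differential of $\mt'$ at $x_0$ has rank $V^J-1$. So $V^J-1$ entries of $\mt'$, together with a suitable subset $\xi$ of the parameter coordinates, form a local coordinate system at $x_0$. Keep $\mt'=\mt(x)$ and move $\xi$ slightly, to values that are algebraically independent over $\QQ(\mt(x))$. The resulting parameter $x'$ generates a field of transcendence degree at least $V^J-1+|\xi|=\dim\Theta'$. Hence $x'$ is generic.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-rank}}

(a) The tensor $\mt_{-j}$ is the normalization of $Z_{0,\{j\}}$. If its derivative in some direction is zero, the derivative of $Z_{0,\{j\}}$ in that direction is a multiple of $Z_{0,\{j\}}$. It therefore suffices to show that $Z_{0,\{j\}}$ and its derivatives along a basis of directions are linearly independent.

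The derivative with respect to $\log\lambda_u$ is $w(u)Z_{u,\{j\}}$. For $i\ne j$, $v\ge1$ and $\supp(u)\subseteq\con(i)$, take the direction that adds $\mathbf 1\{u\preceq\cdot\}$ to $\theta_{i,v}$ and subtracts it from $\theta_{i,0}$. The derivative is $w(u)(e_v-e_0)\otimes Z_{u,\{i,j\}}$, where the first factor is placed in mode $i$. After removing the factors $w(u)$, we must prove independence of
\begin{equation}\label{eq-columns}
Z_{u,\{j\}}\quad(\supp(u)\in\Lambda),\qquad
(e_v-e_0)\otimes Z_{u,\{i,j\}}\quad(i\ne j,\ v\ge1,\ \supp(u)\subseteq\con(i)).
\end{equation}
Both lists include $u=0$, and every $u$ that occurs is local.

Evaluate at the degenerate point of the code $c$, and let $y(u)$ be $c(u)$ with position $j$ deleted. The first vector becomes $e_{y(u)}$. For fixed $u$ and $i$, the $V-1$ vectors of the second kind become a basis of the span of $e_y-e_{y(u)}$, where $y$ differs from $y(u)$ exactly in position $i$. Thus the vectors belonging to one $u$ are independent and are supported on the Hamming ball of radius one around $y(u)$. The words $y(u)$ are at distance at least three from each other, so these balls are disjoint. Hence the vectors \eqref{eq-columns} are independent at the degenerate point, and therefore at $x$.

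(b) The indicators $\mathbf 1\{u\preceq\cdot\}$ with $\supp(u)\subseteq\con(i)$ or $\supp(u)\subseteq\con(j)$ span $\mf_i+\mf_j$. Their images under $E_{ij}$ are $\nu(u)Z_{u,\{i,j\}}$. At the degenerate point the $Z_{u,\{i,j\}}$ are distinct standard basis tensors, since the codewords remain distinct after deleting two positions. So the images are independent at $x$. \qed

\subsection{Proof of Proposition~\ref{prop-lift}}

\emph{First, we show that the true model follows every small change of the competing CPTs.}
Applying Proposition~\ref{prop-rank}(a) to two different indices shows that $\mt$ has injective differential at $x$. Let $M$ be the complex Zariski closure of $\mt(\Theta)$. It is irreducible, is defined over $\QQ$, and has dimension $m=\dim\Theta$. Its singular locus is a proper subvariety defined over $\QQ$. If that locus contained $\mt(x)$, then by genericity it would contain all of $\mt(\Theta)$, which is impossible. So $\mt(x)$ is a smooth point, and near it the real points of $M$ form an $m$-dimensional manifold. By the inverse function theorem, $\mt$ maps a neighborhood of $x$ diffeomorphically onto a neighborhood of $\mt(x)$ in this manifold.

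Fix $\nu'$, and write $\mt'(\zeta)$ for the competitor's tensor when its CPTs are $\zeta=(\zeta_1,\dots,\zeta_J)$. Let $P$ be a polynomial over $\QQ$ that vanishes on $M$. Then $P(\mt'(\zeta))$ is a polynomial in $\zeta$ over $\QQ(\nu')$ that vanishes at $\zeta=\theta'$. By algebraic independence it is identically zero. Hence $\mt'(\zeta)\in M$ for all $\zeta$. On a small product neighborhood $B_1\times\cdots\times B_J$ of $\theta'$, we obtain a continuous map $\Psi$ into $\Theta$ with
\begin{equation}\label{eq-psi}
\mt(\Psi(\zeta))=\mt'(\zeta),\qquad\Psi(\theta')=x .
\end{equation}

\emph{Second, we separate the variables.}
Write $\Psi=(\Psi_1,\dots,\Psi_J,\Psi_0)$, where $\Psi_j$ gives the $j$th CPT and $\Psi_0$ gives $\lambda$. Sum \eqref{eq-psi} over mode $j$. The right side no longer depends on $\zeta_j$. By Proposition~\ref{prop-rank}(a), the map $(\theta_{-j},\lambda)\mapsto\mt_{-j}$ is injective near the true value. After shrinking the neighborhood, it follows that no component of $\Psi$ other than $\Psi_j$ depends on $\zeta_j$. This holds for every $j$. Therefore $\Psi_0$ is the constant $\lambda$, and $\Psi_j$ is a function of $\zeta_j$ alone.

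\emph{Third, we show that $\Psi_j$ is linear.}
Set $\zeta_l=\theta'_l$ for $l\ne j$, so that $\Psi_l=\theta_l$. Unfolding \eqref{eq-psi} along mode $j$ gives
\[
E_j\big(\Psi_j(\zeta_j)_v\big)=E'_j(\zeta_{j,v})\qquad(\zeta_j\in B_j,\ 0\le v<V).
\]
The functions $\zeta_{j,v}$ that occur here span $\mf'_j$, so $E'_j(\mf'_j)\subseteq E_j(\mf_j)$. The map $E_j$ is injective on $\mf_j$ by Proposition~\ref{prop-rank}(b), since $E_{ij}$ is obtained from it by summing over mode $i$. Define the linear map $\varphi_j=E_j^{-1}E'_j:\mf'_j\to\mf_j$. Then $\Psi_j(\zeta_j)_v=\varphi_j\zeta_{j,v}$. In particular $\varphi_j\theta'_{j,v}=\theta_{j,v}$, and summing over $v$ gives $\varphi_j1=1$.

Now let all the $\zeta_j$ vary. Entry $y$ of \eqref{eq-psi} reads
\[
\ml(\varphi_1\zeta_{1,y_1},\dots,\varphi_J\zeta_{J,y_J})=\ml'(\zeta_{1,y_1},\dots,\zeta_{J,y_J}).
\]
The arguments range independently over spanning sets of the $\mf'_j$. Multilinearity gives \eqref{eq-lift}. \qed

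\subsection{Proof of Proposition~\ref{prop-graph}}

\emph{First, each $\varphi_i$ is multiplicative.}
Let $k\in\con'(i)$, and choose a second child $j\ne i$ of this competing latent variable. Let $f$ be a function of $a'_k$ alone, so that $f\in\mf'_i\cap\mf'_j$, and let $g\in\mf'_i$. In \eqref{eq-lift}, take $f_l=\theta'_{l,y_l}$ for $l\notin\{i,j\}$. The choices $(f_i,f_j)=(fg,1)$ and $(f_i,f_j)=(g,f)$ give the same right side. Since the $y_l$ are arbitrary,
\begin{equation}\label{eq-move}
E_{ij}\big(\varphi_i(fg)-\varphi_i(g)\,\varphi_j(f)\big)=0 .
\end{equation}
For $g=1$ the argument lies in $\mf_i+\mf_j$, so Proposition~\ref{prop-rank}(b) gives $\varphi_jf=\varphi_if$. For general $g$ the argument of \eqref{eq-move} therefore lies in $\mf_i$, and the same proposition gives $\varphi_i(fg)=\varphi_i(f)\varphi_i(g)$. Functions of single parents, together with the constants, generate $\mf'_i$. So $\varphi_i$ is a homomorphism of algebras.

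\emph{Second, each $\varphi_i$ is bijective.}
Its image contains $\theta_{i,1}$, which by genericity takes distinct values at distinct configurations of $a_{\con(i)}$. Polynomials in $\theta_{i,1}$ exhaust $\mf_i$, so $\varphi_i$ is onto. For any $i,j$, possibly equal, and any $f\in\mf'_i$ and $g\in\mf'_j$, multiplicativity and \eqref{eq-lift} give
\[
\ME_{\nu'}\big[(f-g)^2\big]=\ME_\nu\big[(\varphi_if-\varphi_jg)^2\big].
\]
Both distributions are positive, so
\begin{equation}\label{eq-glue}
f=g\quad\text{if and only if}\quad\varphi_if=\varphi_jg .
\end{equation}
In particular, $\varphi_i$ is injective.

\emph{Third, we recover the graph.}
Let $C\subseteq[J]$ be nonempty and let $i\in C$. By \eqref{eq-glue} and surjectivity, $\varphi_i$ maps $\bigcap_{j\in C}\mf'_j$ bijectively onto $\bigcap_{j\in C}\mf_j$. These are the spaces of functions of the common parents of $C$. Comparing dimensions gives
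\[
\prod_{k:\,\ch'(k)\supseteq C}H'_k=\prod_{k:\,\ch(k)\supseteq C}H .
\]
Downward induction on $C$ yields Definition~\ref{def-id}(i). Every true latent variable has a child, by Assumption~\ref{as-code} applied to $0$ and a pattern with one nonzero entry. Multiplying the identities in (i) over $C$ thus gives $|\Omega'|=|\Omega|$.

\emph{Finally, we recover the probabilities.}
For each competing latent variable $k$, the maps $\varphi_j$ with $j\in\ch'(k)$ agree on functions of $a'_k$. They send the indicators of its states to idempotents that sum to one, that is, to the indicators of a partition of $\Omega$. Let $\pi_k(a)$ be the state whose part contains $a$, and put $\pi=(\pi_k)_k$. Then $\varphi_jf=f\circ\pi$ for all $f\in\mf'_j$, and in particular $\theta_j=\theta'_j\circ\pi$. The $\varphi_j$ are onto and the $\mf_j$ together separate the points of $\Omega$. So $\pi$ is injective, and hence bijective. Products $f_1\cdots f_J$ span all functions on $\Omega'$, so \eqref{eq-lift} gives $\nu=\nu'\circ\pi$. \qed

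\subsection{Proof of Theorem~\ref{thm-main}}

Identifiability follows from Propositions~\ref{prop-lift} and~\ref{prop-graph}. For the last assertion, take $V=H=2$, $K=1$ and $J=3$ with all edges, and the code $c(0)=000$, $c(1)=111$ of distance three. This model is the marginal of the model with $J=4$ in which one observation is omitted. By Proposition~\ref{prop-rank}(a), its differential has generic rank $7=2^3-1$. Add an independent latent variable with the same three children. Lemma~\ref{lem-full} gives a competitor with $K'=2$ and the same tensor, and this competitor violates Definition~\ref{def-id}(i). \qed

\subsection{Proof of Theorem~\ref{thm-random}}

Identify the latent and observed state sets with vector spaces over the same prime field, with state $0$ as the origin. Let $B_{i,k}$ be independent uniformly random linear maps from the first space to the second, independent of $\G$. Define
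\[
h_i(a)=\sum_{k\in\con(i)}B_{i,k}a_k,\qquad
\rho_n(s)=\frac1n+\Big(1-\frac1n\Big)(1-q)^s .
\]
For a fixed pattern $z$ with $s$ nonzero entries, the events $h_i(z)=0$ are independent over $i$, and each has probability $\rho_V(s)$. For fixed $n\ge2$ and $\delta>0$,
\begin{equation}\label{eq-rho}
\rho_n(s)\le
\begin{cases}
e^{-qs/4},& s\le1/q,\\
0.7,& s>1/q,\\
(1+o(1))/n,& s>\delta J .
\end{cases}
\end{equation}
The first bound uses $1-(1-q)^s\ge qs/2$, and the last uses $qJ\to\infty$.

\medskip
\noindent\textbf{Part (a).}
By Theorem~\ref{thm-main}, it suffices to construct a code when the local sets are the subsets of the $\con(j)$ together with all sets of size at most $\ell$. For large $J$ we have $K\le J^2$. By Chernoff's bound, with probability tending to one every parent set has size at most $D=(1-\varepsilon/2)\kappa J$. Fix $\delta\in(0,\kappa)$ with $(3e\kappa H/\delta)^\delta\le1.1$. Split $[J]$ into $I_1$ and $I_2$, with $|I_2|=\lfloor\varepsilon J/4\rfloor$.

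\emph{Step 1: nearby patterns, and patterns in the same parent set.}
Put $c_i=h_i$ for $i\in I_1$. Condition on any two rows of $\G$, and let $z$ be a pattern with $s$ nonzero entries. Since the other rows are independent, the probability that $(h_i(z))_{i\in I_1}$ has at most three nonzero entries is at most $J^3\rho_V(s)^{|I_1|-5}$. Here $|I_1|-5\ge J/2$ for large $J$. We take a union bound over three classes of nonzero $z$.
\begin{itemize}
\item All $z$ with $s\le1/q$. Their total contribution is at most
\[
J^3\sum_{s\ge1}\big(HJ^2e^{-qJ/8}\big)^s=o(1).
\]
\item All $z$ with $1/q<s\le\delta J$ that are supported on $\con(j)\cup\con(j')\cup R$ for some $j,j'$ and $|R|\le2\ell$. There are $J^{O(1)}$ choices of $(j,j',R)$. Given rows $j$ and $j'$, this set has at most $3\kappa J$ elements, so it supports at most $(3e\kappa H/\delta)^{\delta J}$ such $z$. The contribution is at most $J^{O(1)}\,1.1^J\,0.7^{J/2}=o(1)$.
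\item All $z$ with $s>\delta J$ that are supported on a single $\con(j)$. Given row $j$, there are at most $H^D=V^{(1-\varepsilon/2)J}$ of them. Since $|I_1|\ge(1-\varepsilon/4)J$, the contribution is at most $V^{-\varepsilon J/4+o(J)}=o(1)$.
\end{itemize}
Apply this to $z=u-u'$. With probability tending to one, $I_1$ supplies four differing positions for all distinct local patterns that differ in at most $\delta J$ entries or are supported on the same parent set.

\emph{Step 2: distant patterns in different parent sets.}
We use $I_2$ to record which parent set supports a pattern. Independently of $\G$, fix bits $\eta_i(j)$ for $i\in I_2$ and $j\in[J]$ such that, for all $j\ne j'$, the set
\[
I_{j,j'}=\{i\in I_2\setminus\{j,j'\}:\ \eta_i(j)=1,\ \eta_i(j')=0\}
\]
has at least $\varepsilon J/20$ elements. Uniformly random bits do this with probability tending to one, since the expected size is $\varepsilon J/16-O(1)$.

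Let $\tau=\delta qJ/4$ and $P_i(a)=\con(i)\cap\supp(a)$. For $i\in I_2$, put $c_i(a)=1$ if
\[
|P_i(a)|\ge\tau\quad\text{and}\quad P_i(a)\subseteq\con(l)\ \text{ for some }l\ne i\text{ with }\eta_i(l)=1,
\]
and put $c_i(a)=0$ otherwise. This depends only on $a_{\con(i)}$. Two events hold with probability tending to one.
\begin{itemize}
\item[(E1)] Any three distinct observed variables have fewer than $\tau$ common parents. The failure probability is at most $J^3(eKq^3/\tau)^\tau\le J^3(4e\kappa q/\delta)^\tau=o(1)$.
\item[(E2)] For all $j\ne j'$ and all $S\subseteq\con(j)$ with $|S|\ge\delta J/2$, at least four $i\in I_{j,j'}$ have at least $\tau$ parents in $S$. Given row $j$, each $i$ fails independently with probability at most $e^{-\delta qJ/16}$, by Chernoff's bound. So the failure probability is at most
\[
J^5\,2^D\exp\{-(\delta qJ/16)(\varepsilon J/20-3)\}=o(1).
\]
\end{itemize}

Let $u,u'$ be distinct local patterns not covered by Step 1. We may assume $|\supp(u)|>\delta J/2>\ell$, so $\supp(u)\subseteq\con(j)$ for some $j$. Either $\supp(u')\subseteq\con(j')$ for some $j'\ne j$, or $|\supp(u')|\le\ell<\tau$, in which case we choose any $j'\ne j$.

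We claim that $c_i(u')=0$ for all $i\in I_{j,j'}$. In the second case this is immediate. In the first case, $c_i(u')=1$ would give at least $\tau$ common parents of $i$, $j'$ and some $l\ne i$ with $\eta_i(l)=1$. These three indices are distinct, because $i\ne j'$ and $\eta_i(j')=0$. This contradicts (E1). On the other hand, (E2) with $S=\supp(u)$ gives four $i\in I_{j,j'}$ with $c_i(u)=1$, by taking $l=j$. Hence Assumption~\ref{as-code} holds.

\medskip
\noindent\textbf{Part (b).}
With probability tending to one, every parent set now has size at least $D=(1+\varepsilon/2)\kappa J$. We claim that, for every $j$, the linear map $u\mapsto(h_i(u))_{i\ne j}$ is onto when restricted to patterns supported on $\con(j)$.

If it is not onto, some nonzero tuple of linear functionals $(t_i)_{i\ne j}$ satisfies $\sum_{i\ne j}g_{i,k}\,t_i\circ B_{i,k}=0$ for all $k\in\con(j)$. Condition on row $j$. If $s$ of the $t_i$ are nonzero, these events are independent over $k$, and each has probability $\rho_H(s)$. Choose $\delta\in(0,1)$ with $(eV/\delta)^\delta\,0.7^\kappa<1$. By \eqref{eq-rho}, the union bound over $j$ and $(t_i)$ is at most
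\[
J\sum_{s\ge1}\big(JVe^{-qD/4}\big)^s+J(eV/\delta)^{\delta J}\,0.7^{D}+JV^J\Big(\frac{1+o(1)}H\Big)^{D}=o(1).
\]
This proves the claim.

As in the proof of Proposition~\ref{prop-rank}, the image of the differential of $\mt$ contains the tensors $(e_v-e_0)\otimes Z_{u,\{j\}}$ with $\supp(u)\subseteq\con(j)$. At the degenerate point of $h$, the claim shows that their span contains $e_y-e_{y'}$ for all cells $y,y'$ that differ in one position. These differences span all tensors whose entries sum to zero. So the differential has rank $V^J-1$ at every generic parameter, for every $\Lambda$, and Lemma~\ref{lem-full} applies. With probability tending to one $\G$ is not complete, and the complete graph then gives a competitor that violates Definition~\ref{def-id}(i). \qed

\subsection{Proof of Theorem~\ref{thm-max}}

Let $n=\lfloor J/10\rfloor$ and form ten groups of $n$ observed variables. Any remaining variables get no parents. Each of the $K=\lfloor n^2/24\rfloor$ latent variables independently chooses one uniformly random child in each group. We verify condition (a) of Proposition~\ref{prop-check}.

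With probability tending to one, all parent sets have size at most $n/2$. The condition is clear for singletons, so consider a set $S$ of size $s$ with $2\le s\le n$. For fixed $i,j$, the event $S\subseteq\con(i)\cup\con(j)$ has probability at most $(2/n)^s$. It is independent of the choices made in eight groups that contain neither $i$ nor $j$.

If $S$ violates the condition, then in five of these eight groups no variable has exactly one parent in $S$. In such a group $S$ has at most $s/2$ children, which has probability at most
\[
\binom n{\lfloor s/2\rfloor}\Big(\frac s{2n}\Big)^s\le\Big(\frac{es}{2n}\Big)^{s/2}.
\]
Since $(e/12)(e/2)^{5/2}<1/2$, the probability of any violation is at most
\[
100n^2\binom85\sum_{s=2}^n\Big(\frac{en}{12s}\Big)^s\Big(\frac{es}{2n}\Big)^{5s/2}
\le5600\,n^2\sum_{s=2}^n2^{-s}\Big(\frac sn\Big)^3=O(1/n).
\]
So a suitable graph exists, and Theorem~\ref{thm-main} applies.

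Conversely, if $K>\kappa J(J-1)$, some $j$ has $|\con(j)|>\kappa(J-1)$. Then $\dim\mf_j>V^{J-1}$, so $E_j(f)=0$ for some nonzero $f\in\mf_j$. For small $t$, adding $tf$ to $\theta_{j,1}$ and subtracting it from $\theta_{j,0}$ leaves $\mt$ unchanged. \qed

\section{Proofs of Supporting Results}

\subsection{Proof of Proposition~\ref{prop-check}}

Subsets of local sets are local. So for distinct local patterns $u,u'$, the set $S=\{k:u_k\ne u'_k\}$ is a nonempty union of two local sets.

(a) Put $c_j(a)=\sum_{k\in\con(j)}a_k \bmod H$. If $j$ has exactly one parent in $S$, then $c_j(u)\ne c_j(u')$.

(b) Put $c_j(a)=\sum_{k\in\con(j)}b_{j,k}(a_k)\bmod V$, where all values $b_{j,k}(\cdot)$ are independent and uniform. The differences $c_j(u)-c_j(u')$ for $j\in\ch(S)$ are independent and uniform modulo $V$, and they depend on the patterns only through $(S,u_S,u'_S)$. At most three of them are nonzero with probability at most $J^3V^{3-|\ch(S)|}\le V^{-1}(KH^2)^{-|S|}$. There are at most $K^sH^{2s}/s!$ such triples with $|S|=s$. The total failure probability is at most $(e-1)/V<1$. \qed

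\subsection{Proof of Corollary~\ref{cor-order}}

Replace $\mt$ and $\mt_{-j}$ by their lists of marginals of order at most $r$. Replace $E_j(f)$ and $E_{ij}(f)$ by their marginals of order at most $r-1$ and $r-2$, respectively.

A tensor supported within Hamming distance $t$ of a fixed cell is determined by its marginals of order at most $t$. Indeed, if such a tensor is nonzero, take a cell in its support that is farthest from the fixed cell. The marginal on the positions where the two cells differ isolates that entry.

For local $u$, the word $c(u)$ differs from $c(0)$ only on $\ch(\supp(u))$, hence in at most $r-2$ positions. At the degenerate point, the tensors in parts (a) and (b) of the proof of Proposition~\ref{prop-rank} are therefore supported within distance $r-1$ and $r-2$, respectively, of the corresponding restriction of $c(0)$. They remain independent after the replacement, so Proposition~\ref{prop-rank} still holds.

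The proof of Proposition~\ref{prop-lift} now gives the maps $\varphi_j$, with \eqref{eq-lift} valid whenever at most $r$ of the $f_j$ differ from $1$. These instances give \eqref{eq-move} for the new $E_{ij}$, and they give \eqref{eq-glue}. The first three steps of the proof of Proposition~\ref{prop-graph} use no other instances, and they yield Definition~\ref{def-id}(i). \qed

\subsection{Proof of Corollary~\ref{cor-other}}

(a) Permute the competing latent variables so that $\G'=\G$. In the proof of Proposition~\ref{prop-graph}, the indicators that define $\pi_k$ lie in $\bigcap_{j\in\ch(k)}\mf_j$. By the subset condition, this is the space of functions of $a_k$. So $\pi$ acts coordinatewise, and each $\pi_k$ is a bijection because $\pi$ is one.

(b) The field $\QQ(\mt(x))$ has transcendence degree $m=\dim\Theta$. If $\mt(x)=\mt'(x')$, this field is contained in $\QQ(x')$. Since $x'$ has at most $m$ coordinates, they are algebraically independent. So the second model is a competitor, and Theorem~\ref{thm-main} applies.

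(c) Only finitely many models in $\mathcal C$ have at most $m$ parameters. Take one whose graph is not a column permutation of $\G$, and let $X$ be its set of tensors. By (b), $\mt(x)\notin X$. The set $X$ is semialgebraic over $\QQ$ and has dimension at most $m$. Hence $\overline X\setminus X$ is semialgebraic over $\QQ$ and has dimension less than $m$ \citep[Section 2.8]{bochnak1998}. Its points have transcendence degree less than $m$, so $\mt(x)\notin\overline X$. Each such model thus stays a positive distance from $\mt(x)$. The empirical tensor is almost surely within $o(N^{-1/3})$ of $\mt(x)$. For all large $N$, the true model is therefore eligible and none of these models is. \qed

\subsection{Proof of Proposition~\ref{prop-links}}

The code in Proposition~\ref{prop-check}(a) is the parity of the parents. For each parametric CPT of the true model, substitute $\beta_j=1/2$ and $\gamma_{j,k}=-1$. These are not probabilistic values, but the formulas are defined there. The vector $\theta_j(a)$ then takes two distinct values according to the parity, each with entries summing to one. The change of basis that sends these values to $e_0,e_1$ preserves the line spanned by $e_1-e_0$.

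At $\lambda=0$, the tensors in the proof of Proposition~\ref{prop-rank} thus agree with those at the degenerate point, up to invertible changes of basis and nonzero scalars. So they are independent at generic $(\beta,\gamma)$ and generic values of the other parameters. The map from $(\beta_j,\gamma_j)$ to the CPT is an immersion, since the parameters are rational functions of the CPT. Hence Proposition~\ref{prop-rank} holds for the restricted model.

Apart from Proposition~\ref{prop-rank}, the proofs of Propositions~\ref{prop-lift} and~\ref{prop-graph} use three properties of the CPTs. First, they are rational functions over $\QQ$ of their parameters, which holds here. Second, $\theta_{i,1}$ separates the parent configurations, which holds for generic $(\beta,\gamma)$. Third, the functions $\zeta_{j,v}$ span $\mf'_j$ as the competing parameters range over an open set. To check this, suppose a linear functional vanishes on all these functions. It then vanishes identically in $(\beta_j,\gamma_j)$. Differentiating at $\beta_j=0$ shows that it vanishes on $a\mapsto\prod_k\gamma_{j,k}^{a_k}$ for all $\gamma_j$. These functions span $\mf'_j$, so the functional is zero. \qed

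\end{document}
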